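# Block principal pivoting for random quadratic programs with nonnegativity constraints: a sharp doubly logarithmic iteration count

Claude

*Autonomous unpublished manuscript*

The number of iterations of block principal pivoting is determined, up to an additive constant, for a class of strictly convex quadratic programs in $n$ nonnegative variables whose data are rotated by a uniformly random orthogonal matrix. The spectrum of the Hessian enters through a single number $\nu$, assumed to stay away from 0 and 1. If $\nu^2\le 3/7$, the method stops after $\log_{3/2}\ln n+O(1)$ iterations with probability tending to one. This covers nonnegative least squares with a square Gaussian matrix. For larger $\nu$ the same upper bound holds after a bounded number of preliminary steps, and for $\nu$ near 1 it fails without them. If the condition number is at most $n^{1/50}$, no method that accesses the Hessian only through highly accurate solutions of diagonally modified linear systems can save more than a constant number of solves.

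Keywords: quadratic programming, block principal pivoting, active set methods, average-case analysis, random matrices

## 1. Introduction

We study the strictly convex quadratic program

$$f(x):=q^Tx+\tfrac12x^TMx\to\min\quad\text{subject to }x\ge0, \tag{1}$$

where $M\in\mathbb R^{n\times n}$ is symmetric and positive definite. Fernandes, Fischer, Júdice, Requejo and Soares [6] compute stationary points of box constrained programs through strictly convex subproblems, which they solve by block principal pivoting (BPP) [9, 12]. Their algorithm never needs more than 16 pivoting iterations in total, on problems with up to 3600 variables. Similarly small counts are reported in [11, 13].

The classical theory does not explain these numbers. BPP is a semismooth Newton method and converges locally [8]. Global convergence is known under structural or norm conditions [8, 13, 16], or with safeguards [9]. Without such conditions the method can cycle [2, 5]. The average-case theory of pivoting [19] concerns methods that exchange one index at a time, and these need order $n$ steps on the problems considered here.

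We take

$$M=O\Lambda O^T,\qquad q=Oq_0, \tag{2}$$

where $O$ is uniformly distributed on the orthogonal group, while $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)\succ0$ and $q_0\ne0$ are arbitrary. Define $\lambda>0$ and $\nu\ge0$ by

$$\sum_i\frac{\lambda-\mu_i}{\lambda+\mu_i}=0,\qquad \nu^2=\frac1n\sum_i\Big(\frac{\lambda-\mu_i}{\lambda+\mu_i}\Big)^2 .$$

Throughout we assume $\nu_0\le\nu\le\nu_1$ for fixed $0<\nu_0\le\nu_1<1$, and we put $L:=\log_{3/2}\ln n$. The following statements hold with probability tending to one.

- If $\nu^2\le3/7$, then BPP without safeguards takes $L+O(1)$ iterations, whatever the condition number of $M$. For every admissible $\nu$, at most $L+O(1)$ iterations suffice after a bounded number of preliminary steps (theorem 1).
- If the condition number is at most $n^{1/50}$, then every method based on approximate linear solves needs $L-O(1)$ of them to find the optimal active set (theorem 2). The class includes active set, interior point and splitting methods.
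- If $\nu$ is close to 1, then BPP without preliminary steps takes at least $\frac12\sqrt{\ln n}$ iterations (theorem 3).

We know of no earlier asymptotic formula for the iteration count of BPP on random problems. The results concern one-sided bounds; active upper bounds are not covered.

The base $3/2$ has a simple origin. An iterate with error $\theta$ misclassifies a fraction of order $\theta$ of the indices, each by an amount of order $\theta$. The residual therefore has size $\theta^{3/2}$, and the random matrix spreads it evenly over the coordinates. Fractional orders of this kind are known for semismooth Newton methods in function spaces [20].

Our proofs use the conditioning technique of Bolthausen [3] and of Bayati and Montanari [1]. The observation that a traceless matrix and a suitable nonlinearity produce Gaussian iterates comes from [15, 18]. A growing number of first-order steps is treated in [14], and implicitly defined steps with Gaussian matrices in [4]. Here the steps are both implicit and discontinuous, and they have to be followed until exact termination.

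Section 2 describes the algorithm, and section 3 shows that its iterates are almost Gaussian. Sections 4 and 5 treat the global and the local phase. Section 6 contains the lower bounds, and section 7 applies the results to standard test problems.

We write $\langle x,y\rangle=x^Ty/n$, and $\|\cdot\|$ is the associated vector or operator norm. Products, absolute values and signs of vectors are componentwise, with $\operatorname{sgn}0=1$. For an index set $J$ we put $\operatorname{fr}J=|J|/n$, and $y_J$ is $y$ with the entries outside $J$ replaced by zero. Positive constants $c,C$ depend only on $\nu_0,\nu_1$ and may change from line to line. The dimension $n$ is large, and "whp" means with probability tending to one, uniformly in $\Lambda$ and $q_0$.

## 2. The algorithm

The basic solution of an index set $F$ is given by $w=Mx+q$, $w_i=0$ for $i\in F$, and $x_i=0$ for $i\notin F$.

**Block Principal Pivoting (BPP)**

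*Initialization:* Set $F=\emptyset$.

*Step 1.* Compute the basic solution and $H=\{i\mid x_i<0\text{ or }w_i<0\}$. If $H=\emptyset$, stop.

*Step 2.* Replace $F$ by the symmetric difference of $F$ and $H$. Go to step 1.

Each execution of step 2 counts as one iteration. We use the modulus transformation (see [17]). Let

$$N=(\lambda I-M)(\lambda I+M)^{-1},\qquad b=-(I+N)q .$$

Then $\|N\|<1$, $\operatorname{tr}N=0$ and $\operatorname{tr}N^2=n\nu^2$. After scaling $q$, we may assume $\|b\|^2=1-\nu^2$. With $z=\lambda x-w$ and $u=\lambda x+w$, the equation $w=Mx+q$ becomes $z=Nu+b$.

Encode $F$ by the sign vector $s$ that equals $+1$ exactly on $F$, and let $S=\operatorname{diag}(s)$. The basic solution has $u=Sz$, so that

$$z(s)=(I-NS)^{-1}b .$$

Almost surely no $z(s)$ has a zero component (see the proof of lemma 2). Hence step 2 replaces $s$ by $\operatorname{sgn}z(s)$. The solution of (1) corresponds to the unique $z^*$ with $z^*=N|z^*|+b$.

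With $S_t=\operatorname{diag}(\operatorname{sgn}z^t)$, we distinguish

$$\text{pivot steps: } z^{t+1}=NS_tz^{t+1}+b,\qquad\text{modulus steps: } z^{t+1}=NS_tz^t+b .$$

BPP as stated above is the *cold start*: $z^0=-q/\|q\|$, followed by pivot steps. The *warm start* takes $z^0=b$, makes a fixed number $k_0$ of modulus steps, and continues with pivot steps. The modulus steps share one factorization of $\lambda I+M$. For the analysis, the recursion is continued after termination.

The first lemma replaces a bound on the condition number. Its geometric ingredient goes back to Kashin [10].

**Lemma 1.** There are $c_*\in(0,\frac14]$ and $C$ such that, whp, $\|(I-NS)^{-1}\|\le C$ for every sign matrix $S$ with $|\operatorname{tr}S|\le c_*n$. We call such matrices *balanced*.

*Proof.* Let $a=(1+\nu_1)/2$. Let $E_+$ and $E_-$ be spanned by the eigenvectors of $N$ with eigenvalues $\ge a$ and $\le-a$. By Cantelli's inequality, each has dimension $k\le n\nu^2/(\nu^2+a^2)\le(\frac12-2c_*)n$ for a suitable $c_*$. We claim that whp

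$$\|y_J\|\ge c\|y\|\qquad\text{for all }y\in E_\pm\text{ and }\operatorname{fr}J\ge\tfrac12-c_*. \tag{3}$$

Indeed, $E_\pm$ is distributed as the range of an $n\times k$ standard Gaussian matrix $B$. Whp $\|B\xi\|\le3$ for all euclidean unit vectors $\xi$. For fixed $\xi$ and $J$, the probability of $\|(B\xi)_J\|\le4\tau$ is at most $(C\tau)^{|J|}$. A union bound over all $J$ and a $\tau$-net with at most $(3/\tau)^k$ points gives $C^n\tau^{c_*n}$. This tends to zero for small $\tau$, and (3) follows.

Now let $r=(I-NS)z$ and $u=Sz$. From $\|u\|=\|z\|\le\|Nu\|+\|r\|$ we get $\langle u,(I-N^2)u\rangle\le2\|r\|\|z\|$. Moreover, $u+z=(I+N)u+r$, and $(1+t)^2\le C(1-t^2)$ for $-1\le t<a$. Thus $\operatorname{dist}(u+z,E_+)^2\le C\|r\|\|z\|$.

Since $u+z$ vanishes where $s_i=-1$, (3) yields $\|u+z\|^2\le C\|r\|\|z\|$. Using $E_-$, we obtain the same bound for $\|u-z\|^2$. Adding the two gives $\|z\|\le C\|r\|$. □

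The second lemma excludes near ties. Put $\delta=\exp(-\ln^2n)$ and $m_i(s)=\max\{|z_j(s)|\mid s_j=s_i\}$.

**Lemma 2.** Whp the following statements hold.

(a) In every pivot step with $t\le\sqrt{\ln n}$, the vector $s=\operatorname{sgn}z^t$ satisfies $|z_i(s)|\ge\delta^{1/2}m_i(s)$ for all $i$.

(b) For every $s$ with $\operatorname{sgn}z(s)\ne s$, some $i$ satisfies $\operatorname{sgn}z_i(s)\ne s_i$ and $|z_i(s)|>n^{-2}m_i(s)$.

*Proof.* If an orthogonal matrix $R$ commutes with $S$, then replacing $O$ by $RO$ replaces $z(s)$ by $Rz(s)$. The blocks of $z(s)$ on $F$ and its complement, when present, are almost surely nonzero, since otherwise $q$ or $M^{-1}q$ would have a zero component. Their directions are therefore independent and uniform.

(a) Fix $i\ne j$, and replace $O$ by $R_\varphi O$, where $R_\varphi$ is the rotation by a uniform angle $\varphi$ in the $(i,j)$-plane. Consider an arc of angles on which all previous sign vectors are constant. There, each component of the next iterate is a quotient of trigonometric polynomials of degree at most $2n$, with nonvanishing denominator. Hence the circle splits into at most $n^{3t+3}$ arcs on which $s=\operatorname{sgn}z^t$ is constant.

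On an arc with $s_i=s_j$, the pair $(z_i(s),z_j(s))$ simply rotates with $\varphi$. Each such arc contributes probability at most $\delta^{1/2}$ to the event $|z_i(s)|<\delta^{1/2}|z_j(s)|$. The sum over the arcs and over $i,j,t$ tends to zero.

(b) Let $J(s)=\{i\mid|z_i(s)|\le n^{-2}m_i(s)\}$, and represent the two directions by one standard Gaussian vector $\gamma$. If $J\subseteq J(s)$, then $|\gamma_i|\le n^{-2}\max_{j\notin J}|\gamma_j|$ for all $i\in J$. This has probability at most $(Cn^{-3/2})^{|J|}$.

The signs of $z(s)$ are uniform and independent of $J(s)$. Statement (b) fails for $s$ only if the wrong signs form a nonempty subset of $J(s)$. The expected number of such $s$ is at most $(1+Cn^{-3/2})^n-1$, which tends to zero. □

## 3. The distribution of the iterates

We reveal $O$ gradually. At any time $O^T$ is known on a subspace $K$, and $O$ is conditionally uniform subject to this information. There are two kinds of moves.

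- A *V-move* chooses a unit vector $v\perp K$, reveals $O^Tv$, and adds $v$ to $K$.
- A *G-move* chooses a unit vector $p\perp O^TK$, reveals $g=Op$, and adds $g$ to $K$.

In either case we generate the revealed vector by projecting and normalizing a new standard Gaussian vector. Put $d=\lfloor n^{1/20}\rfloor$ and $\varepsilon=n^{-1/3}$. The G-moves use independent Gaussian vectors $\gamma_1,\dots,\gamma_d$, in this order, and produce $g_1,g_2,\dots$.

Let $N_0=O^TNO$, which is deterministic. A known vector $u$ is *multiplied* by $N$ as follows.

1. If $u\notin K$, make a V-move with its normalized component $v$ orthogonal to $K$.
2. In that case, make a G-move with the normalized component of $N_0O^Tv$ orthogonal to $O^TK$. Call the resulting vector $Uv$.
3. If necessary, make one more G-move for $N_0O^Tu$.

Afterwards $u$ and $Nu$ are known and lie in $K$.

The moves are grouped into *rounds*. Round 0 reveals $q$ and $b$ by at most two G-moves. A later round $t$ has a diagonal matrix $D_t$ and a vector $h_t$, both known at its start. It consists of multiplications of vectors in $K+D_tK+\operatorname{span}\{h_t\}$, where $K$ is the current space.

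At the end, $K$ is the orthogonal sum of the spans $V$ and $G$ of the vectors added by the two kinds of moves. Let $K_t$ and $G_t$ be the spaces after round $t$, with $K_{-1}=G_{-1}=\{0\}$, $D_0=I$ and $h_0=0$. Let $P$ and $Q_t$ be the orthogonal projections onto $G$ and onto $G\cap G_t^\perp$. With a vector $y$ we associate

$$\hat y=\sum_j\langle y,g_j\rangle\gamma_j,\qquad Y=\sum_j\langle y,g_j\rangle\xi_j ,$$

where $\xi\in\mathbb R^d$ is an auxiliary standard Gaussian vector. Expectations involving $Y$ are over $\xi$ only.

A G-move enlarges $K$ exactly by $\gamma_j$. Therefore

$$K_t\subseteq\mathcal L_t:=\operatorname{span}\{D_t^ky\mid0\le k\le d,\ y\in K_{t-1}\cup\{h_t,\gamma_1,\dots,\gamma_d\}\}. \tag{4}$$

Conditionally on the start of round $t$, a fixed linear combination of these generators has independent, possibly degenerate, Gaussian components.

**Lemma 3.** For any procedure with at most $d$ moves and $d$ rounds, whp the following statements hold.

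(a) The map $U$ extends to a linear isometry of $V$ into $G\cap G_0^\perp$. For $u\in K$,

$$\|Nu-\nu U(I-P)u\|\le\|Pu\|+\varepsilon\|u\|, \tag{5}$$

$$\|Q_tNu\|\ge\nu\operatorname{dist}(u,K_t)-2\|Pu\|-\varepsilon\|u\|. \tag{6}$$

(b) For $y\in G$, we have $\|\hat y-y\|\le\varepsilon\|y\|$ and $\max_i\hat y_i^2\le5\|y\|^2\dim G\,\ln n$.

(c) Let $A\subseteq\mathbb R^d$ be a Boolean combination of at most eight halfspaces, and let $J=\{i\mid(\gamma_{1,i},\dots,\gamma_{d,i})\in A\}$. For all unit $y,y'\in G$,

$$|\operatorname{fr}J-\Pr(\xi\in A)|\le\varepsilon,\qquad|\langle\hat y_J,\hat y'\rangle-\mathbb E[YY';\xi\in A]|\le\varepsilon .$$

(d) Let $J$ be defined by a Boolean combination of at most eight inequalities $\ell_i\le a$ with $\ell\in\mathcal L_t$. Then $\operatorname{fr}J$ is within $\varepsilon$ of its conditional expectation at the start of round $t$, computed with the coefficients held fixed.

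*Proof.* Gaussian concentration shows that whp every revealed vector is within $O((d\ln n/n)^{1/2})$ of the Gaussian vector generating it. Consider $p=O^Tv$ in a V-move. Since $\operatorname{tr}N_0=0$ and $\|N_0\|\le1$, the same bound applies to $|\langle N_0p,p\rangle|$, to $|\|N_0p\|-\nu|$, and to the projection of $N_0p$ onto the previous space $O^TK$.

Thus $\|Nv-\nu Uv\|\le n^{-0.45}$ for each basis vector $v$. By the Cauchy–Schwarz inequality, $N-\nu U$ has norm at most $\varepsilon$ on $V$, which gives (5). Inequality (6) follows because $U$ maps $V\cap K_t$ into $G_t$ and $V\cap K_t^\perp$ into $G_t^\perp$. Statement (b) follows in the same way, using $\max\gamma_{j,i}^2\le5\ln n$.

For (c) and (d) we use symmetrization and Sauer's lemma [21]. For independent samples, a class of sets of VC dimension $D$, and a weight with bounded second moments, they bound the expected largest deviation of the weighted frequency by $C(D\ln n/n)^{1/2}$. In (c) we have $D=O(d)$ and sum over $d^2+1$ weights. In (d) we have $D=O(d^2)$ and sum over the rounds. Both sums are $o(\varepsilon)$, so Markov's inequality applies. □

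From now on we work on the events of lemmas 1–3. The next lemma says that a vector of $\mathcal L_t$ cannot anticipate signs that depend on unrevealed randomness. Put $c_0=\frac12(1-\nu_1^2)^{1/2}$.

**Lemma 4.** Let $y,y'\in G$ have norms in $[c_0,2]$, and suppose that $\sigma:=\|Q_{t-1}y\|\ge n^{-1/100}$. Then

(a) $\operatorname{fr}\{i\mid|\hat y_i|\le|\ell_i|\}\le C(\|\ell\|+\varepsilon)\ln n/\sigma$ for every $\ell\in\mathcal L_t$;

(b) $\operatorname{dist}(\operatorname{sgn}(\hat y)\hat y',\mathcal L_t)\ge c\sigma^{3/2}$. If $|\langle y,y'\rangle|\le\frac12\|y\|\|y'\|$, this distance is at least $c\sigma^{1/2}$.

*Proof.* Probabilities are conditional on the start of round $t$, with coefficients held fixed. Each $\hat y_i$ has standard deviation $\sigma$. We use the fact that a Gaussian variable $X$ with $\mathbb EX^2=\rho^2>0$ satisfies $\Pr(|X|\le a\rho)\le Ca$.

(a) Let $\rho_i^2=\mathbb E\ell_i^2$. Then $\Pr(|\ell_i|\ge c\rho_i)\ge\frac12$, so lemma 3(d) gives

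$$\operatorname{fr}\{\rho_i\ge a\}\le2\operatorname{fr}\{|\ell_i|\ge ca\}+2\varepsilon .$$

Integration over $a\in[0,1]$ shows that the average of $\min(1,\rho_i)$ is at most $C(\|\ell\|+\varepsilon)$. Moreover, $\Pr(|\ell_i|>\rho_i\ln n)\le\varepsilon$, so

$$\Pr(|\hat y_i|\le|\ell_i|)\le\varepsilon+\min(1,\rho_i\ln n/\sigma).$$

Another application of lemma 3(d) proves (a).

(b) By lemma 3(c), the indices with $|\mathbb E\hat y_i|\le\sigma$ form a fraction at least $c'\sigma$, for a constant $c'$. If $\|Q_{t-1}y'\|\ge c_0/2$, then $\mathbb E\hat y_i'^2\ge c_0^2/4$ for all $i$. Otherwise the component of $y'$ in $G_{t-1}$ has norm at least $c_0/2$, and lemma 3(c) gives $\operatorname{fr}\{|\mathbb E\hat y_i'|<c\sigma\}\le c'\sigma/2$ for small $c$. In both cases, with $\rho=c\sigma$, the set

$$J=\{i\mid|\mathbb E\hat y_i|\le\sigma,\ \mathbb E\hat y_i'^2\ge\rho^2\}$$

satisfies $\operatorname{fr}J\ge c\sigma$.

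Let $i\in J$ and $\ell\in\mathcal L_t$. One of $\hat y_i'-\ell_i$ and $\hat y_i'+\ell_i$ has second moment at least $\rho^2$. Each sign of $\hat y_i$ has probability at least $0.15$. Hence

$$\Pr\big(|\operatorname{sgn}(\hat y_i)\hat y_i'-\ell_i|\ge c\rho\big)\ge0.1 .$$

By lemma 3(d), this inequality holds on a fraction at least $c\sigma$ of the indices. The distance is therefore at least $c\rho\sigma^{1/2}$.

Under the additional hypothesis, $\rho$ can be taken constant. This is clear if $\sigma$ or $\|Q_{t-1}y'\|$ exceeds a small constant. Otherwise the components of $y$ and $y'$ in $G_{t-1}$ have norms at least $c_0/2$ and correlation at most $3/4$ in absolute value, and lemma 3(c) again gives $\operatorname{fr}J\ge c\sigma$. □

We now simulate $\lceil\sqrt{\ln n}\rceil$ steps of the algorithm by vectors $y^t$, starting with $y^0=z^0$. From here on $S_t=\operatorname{diag}(\operatorname{sgn}y^t)$. Round $t+1$ has $D_{t+1}=S_t$ and $h_{t+1}=0$.

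A modulus step is carried out exactly, and we put $u^{t+1}=S_ty^t$. A pivot step is simulated as follows.

1. Form $r^t=NS_ty^t+b-y^t$ and the vectors $(NS_t)^kr^t$ for $k\le k_1:=\lceil\ln^2n\rceil$.
2. Approximate the solution of $(I-NS_t)\Delta=r^t$ by $C\ln^2n$ gradient steps on the least squares problem, and set $y^{t+1}=y^t+\Delta$.
3. Multiply $y^{t+1}$ and $u^{t+1}=S_ty^{t+1}$ by $N$, so that both lie in $K_{t+1}$.

The whole simulation uses at most $\ln^3n$ moves.

**Lemma 5.** Suppose that $\|y^t\|\le2$ and that $\operatorname{sgn}y^t$ differs from $\operatorname{sgn}\hat g$, for some nonzero $g\in G$, on a fraction at most $p\le c_*/4$ of the indices. Then $S_t$ is balanced and $\|PS_tP\|\le\alpha:=(p+\varepsilon)\ln^5n$. In a pivot step,

$$\|y^{t+1}-z(\operatorname{sgn}y^t)\|\le\delta,\qquad\|\Delta\|\le C\|r^t\|+\delta, \tag{7}$$

$$\|(I-P)\Delta\|\le\big(\|(I-P)r^t\|+\alpha\|r^t\|\big)\ln^5n+\delta. \tag{8}$$

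*Proof.* For centred jointly Gaussian variables with $Z\ne0$, both $\mathbb E\operatorname{sgn}Z$ and $\mathbb E[YY'\operatorname{sgn}Z]$ vanish. Lemma 3(b),(c) therefore gives the first two assertions. By lemma 1 the gradient method converges at a fixed linear rate, which proves (7).

Put $r_k=(NS_t)^kr^t$ and $\omega=\|(I-P)r^t\|+\alpha\|r^t\|$. We have $\|r_k\|\le\|r^t\|$ and, by (5),

$$\|PS_tr_k\|\le\alpha\|r^t\|+\|(I-P)r_k\|,\qquad\|(I-P)r_{k+1}\|\le\|PS_tr_k\|+\varepsilon\|r^t\| .$$

Hence both left sides are at most $Ck_1\omega$ for $k<k_1$. Then (5) also gives $\|r_{k+1}\|\le\nu\|r_k\|+Ck_1\omega$, so that $\|r_{k_1}\|\le Ck_1\omega$. Inequality (8) now follows from lemma 1 and

$$(I-NS_t)^{-1}r^t=\sum_{k<k_1}r_k+(I-NS_t)^{-1}r_{k_1}. \qquad\square$$

With $u^0=0$, define

$$\sigma_t=\|Q_{t-1}y^t\|,\qquad\eta_t=\varepsilon+\max_{j\le t}\big(\|(I-P)y^j\|+\|Pu^j\|\big).$$

Thus $\sigma_t$ measures the new randomness in $y^t$, and $\eta_t$ the departure from the Gaussian description. Call $t<\sqrt{\ln n}$ *regular* if $\eta_t\le n^{-0.3}$ and $\sigma_j\ge n^{-1/100}$ for all $j\le t$.

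**Lemma 6.** If $t$ is regular, then $\operatorname{sgn}y^{t+1}=\operatorname{sgn}z^{t+1}$, $c_0\le\|Py^{t+1}\|\le\|y^{t+1}\|\le2$, and

$$\eta_{t+1}\le\eta_t\ln^Cn/\sigma_t,\qquad\sigma_{t+1}\ge c\sigma_t^{3/2}. \tag{9}$$

With $y'=y^t$ in a modulus step and $y'=y^{t+1}$ in a pivot step,

$$\|u^{t+1}-\operatorname{sgn}(\hat y^t)\hat y'\|\le n^{-1/8}. \tag{10}$$

For $1\le j,k\le t+1$, up to errors $O(n^{-1/4})$,

$$\langle y^j,y^k\rangle=1-\nu^2+\nu^2\langle u^j,u^k\rangle,\qquad\langle y^0,y^k\rangle=\langle y^0,b\rangle. \tag{11}$$

*Proof.* We argue by induction; note that $y^0\in G_0$ has norm in $[2c_0,1]$. Apply lemma 4(a) to $Py^t$ and $\ell=y^t-\hat y^t\in\mathcal L_t$. It shows that the signs of $y^t$ and $\hat y^t$ differ on a fraction $p\le C\eta_t\ln n/\sigma_t$.

Lemma 5 and (5) give $\|(I-P)NS_ty^t\|\le C(\alpha+\eta_t)$. Together with (7), (8) and $\|PS_ty'\|\le\alpha\|y'\|+\|(I-P)y'\|$, this proves the first inequality in (9). In particular $p,\eta_{t+1}\le n^{-0.28}$, and (10) follows from lemma 3(b).

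By (5), $y^k=b+\nu U(I-P)u^k+O(\eta_{t+1})$. The range of $U$ is orthogonal to $b$ and $y^0$, so (11) holds. It gives $\|y^{t+1}\|=1+o(1)$ after a pivot step. After any of the boundedly many modulus steps, it gives a norm between $2c_0-o(1)$ and $1+o(1)$.

By (4), (10) and lemma 4(b), $\operatorname{dist}(u^{t+1},K_t)\ge c\sigma_t^{3/2}$. Now (6) proves the second inequality in (9).

It remains to compare signs after a pivot step. By lemma 3(c), at least nine tenths of the components of $z^{t+1}$ exceed a constant in absolute value. Since $S_t$ is balanced, $m_i(\operatorname{sgn}z^t)\ge c$ for all $i$. Lemma 2(a) gives $|z_i^{t+1}|\ge c\delta^{1/2}$, whereas $|y_i^{t+1}-z_i^{t+1}|\le\delta\sqrt n$. □

Since $\sigma_0\ge c_0$ and $\eta_0=\varepsilon$, induction in (9) yields

$$\sigma_t\ge\exp(-C(3/2)^t),\qquad\eta_t\le\varepsilon(\ln n)^{Ct}\exp(C(3/2)^t).$$

Consequently, for a sufficiently large integer constant $C_1$,

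$$\text{every }t\le t_1:=\lfloor L\rfloor-C_1\text{ is regular.} \tag{12}$$

## 4. Global convergence

Put $d_t=\|y^t-y^{t-1}\|$. Let $\theta_t$ be the angle between $Py^t$ and $Py^{t-1}$. Let $Z_t$ be the Gaussian variable associated with $y^t$, scaled to variance one.

Write $Z_{t-1}=Z_t\cos\theta_t-W\sin\theta_t$, where $W$ is standard Gaussian and independent of $Z_t$. Integration in polar coordinates gives

$$\mathbb E[Z_t^2;Z_tZ_{t-1}<0]=\frac{\theta_t-\sin\theta_t\cos\theta_t}{\pi},\qquad\mathbb E[Z_tW;Z_tZ_{t-1}<0]=\frac{\sin^2\theta_t}{\pi}. \tag{13}$$

**Lemma 7.** For every $d_*>0$ there is an integer $t_0$, independent of $n$, such that some pivot step produces $y^t$ with $t\le t_0$ and $d_t\le d_*$, in each of the following cases:

(a) the cold start with $\nu^2\le3/7$;

(b) the warm start with $k_0=t_0-1$.

*Proof.* (a) All iterates have norm $1+o(1)$. Since $\langle q,(I+N)q\rangle>0$, (11) gives $\theta_1\le\pi/2+o(1)$. Let $\theta=\theta_t$ and $\theta'=\theta_{t+1}$. From (10), (11) and lemma 3(c),

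$$(1-\nu^2)(1-\cos\theta')=2\nu^2\,\mathbb E[Z_{t+1}Z_t;Z_tZ_{t-1}<0]+o(1).$$

The correlation of $Z_{t+1}$ with $W$ is at most $\sin\theta'$. Using (13) and $\nu^2\le3/7$, we obtain

$$\frac{2\pi}3(1-\cos\theta')\le(\theta-\sin\theta\cos\theta)\cos\theta'+\sin^2\theta\sin\theta'+o(1). \tag{14}$$

We show that (14), without the error term, fails whenever $0<\theta\le\pi/2$ and $\theta'\ge\theta$. If $\theta'\ge\pi/2$, the right side is at most $1<2\pi/3$. Otherwise the right side does not decrease when $\theta$ is replaced by $\theta'$. Put $a=\sin\theta'$ and $e=\cos\theta'$. Huygens' inequality $3\theta'\le2\sin\theta'+\tan\theta'$ then bounds it by

$$(1-e)\big(\tfrac43a+2ae\big).$$

Since $\frac43a\le\frac45a^2+\frac59$ and $2ae\le\frac23a^2+\frac32e^2$, the second factor is at most $\frac{37}{18}<\frac{2\pi}3$.

By compactness, for each $\theta_*>0$ the angle decreases by a fixed positive amount in every step that starts with $\theta_t\ge\theta_*$. As $d_t\le\theta_t+o(1)$, the assertion follows.

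(b) In modulus steps $u^{t+1}=|y^t|$, so (11) gives $d_{t+1}\le\nu d_t+o(1)$. For $t=k_0$ we have $r^t=N(|y^t|-|y^{t-1}|)$, and hence $\|r^t\|\le d_t$. By (7), $d_{k_0+1}\le C\nu_1^{k_0}+o(1)$. □

## 5. Local analysis

Suppose that $y^t$ comes from a pivot step, and put $e^t=(S_t-S_{t-1})y^t$. This vector lies in $K$ and is supported on the set $J_t$ of indices whose sign has changed. Whenever (7) holds for the step producing $y^t$,

$$r^t=Ne^t+O(\delta),\qquad\|e^t\|\le2\|(y^t-y^{t-1})_{J_t}\|. \tag{15}$$

**Lemma 8.** There is $c_1\in(0,1/11]$ such that $d_{t_1}\le n^{-c_1}$, both for the cold start with $\nu^2\le3/7$ and for the warm start with a suitable constant $k_0$.

*Proof.* For $t\le t_1$, relations (10) and (13) and lemma 3(c) give $\|e^t\|\le C\theta_t^{3/2}+Cn^{-1/8}$. Also $\theta_t\le Cd_t$. By (7) and (15),

$$d_{t+1}\le\max\{C_2d_t^{3/2},\,n^{-1/10}\},$$

where $C_2\ge1$ does not depend on $k_0$. Apply lemma 7 with $d_*=1/(3C_2^2)$. Then

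$$d_t\le\max\{\exp(-(3/2)^{t-t_0}),\,n^{-1/10}\}\qquad(t_0\le t\le t_1).$$

Finally, $(3/2)^{t_1-t_0}\ge c\ln n$. □

We can now prove the main result.

**Theorem 1.** Let the data of (1) be given by (2), with $0<\nu_0\le\nu\le\nu_1<1$. There are constants $C$ and $k_0$, depending only on $\nu_0$ and $\nu_1$, such that whp:

(a) if $\nu^2\le3/7$, the number $T$ of iterations of BPP started from $F=\emptyset$ satisfies

$$|T-\log_{3/2}\ln n|\le C;$$

(b) after $k_0$ modulus steps from $z^0=b$, BPP stops within $\log_{3/2}\ln n+C$ iterations.

*Proof.* For the lower bound in (a), let $1\le t<t_1$. Since $Q_ty^t=0$, (12) gives $d_{t+1}\ge\sigma_{t+1}\ge n^{-1/100}$. Thus $z^{t+1}\ne z^t$, and BPP has not stopped at $z^t$.

For the upper bounds, put $k=\lceil24/c_1\rceil$. We claim that

$$\|y^t-\hat y^{t_1}\|\le n^{-c_1/2}\qquad(t_1-1\le t\le t_1+k). \tag{16}$$

For the first two values of $t$ the left side is $O(n^{-c_1})$, by lemma 8 and (12). If (16) holds at $t$, separate the indices according to whether $|\hat y_i^{t_1}|\le n^{-c_1/3}$. Lemma 3(c) and Markov's inequality show that the signs of $y^t$ and $\hat y^{t_1}$ differ on a fraction $O(n^{-c_1/3})$. Lemma 5 therefore applies, and (7) and (15) give $d_{t+1}\le C(d_t+\delta)$.

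As $k$ is constant, (16) follows by induction. The last paragraph of the proof of lemma 6 also applies, so $\operatorname{sgn}y^t=\operatorname{sgn}z^t$ and $m_i(\operatorname{sgn}z^{t-1})\ge c$ throughout this range.

For $t_1\le t\le t_1+k$ we now have $\operatorname{fr}J_t=O(n^{-c_1/3})$. Lemma 3(b) yields

$$\|g_{J_t}\|\le n^{-c_1/7}\|g\|\qquad(g\in G). \tag{17}$$

In particular $\|Pe^t\|\le n^{-c_1/7}\|e^t\|$. By (5) and (15), $\|(I-P)r^t\|\le2n^{-c_1/7}\|e^t\|+C\delta$. Let $\Delta=y^{t+1}-y^t$. For $t<t_1+k$, relations (7), (8), (15) and (17) give

$$\|e^{t+1}\|\le2\|(P\Delta)_{J_{t+1}}\|+2\|(I-P)\Delta\|\le n^{-c_1/8}\|e^t\|+\delta\ln^6n .$$

Hence $\|e^{t_1+k}\|=O(n^{-3})$.

If BPP had not stopped by then, lemma 2(b) would provide a component of $e^{t_1+k}$ of absolute value at least $cn^{-2}$. This would imply $\|e^{t_1+k}\|\ge cn^{-5/2}$, a contradiction. □

## 6. Lower bounds

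Consider a method that receives $q$, may know $\Lambda$ and $q_0$, and may use randomization and unlimited computation. It accesses $M$ only through *solves*. In a solve it chooses vectors $a,a'\ge0$ with $a+a'>0$, and vectors $r,r'$. It obtains an approximation $(\tilde x,\tilde w)$ to the solution of

$$w=Mx+r,\qquad a_ix_i+a_i'w_i=r_i'\quad(i=1,\dots,n), \tag{18}$$

with

$$\max\{\lambda\|\tilde x-x\|,\|\tilde w-w\|\}\le\exp(-n^{1/50})\,(\lambda\|x\|+\|w\|+\|r\|). \tag{19}$$

Products with $M$, systems with principal submatrices or nonnegative diagonal shifts of $M$, and the Newton systems of interior point methods all have the form (18). The tolerance in (19) is far below $\delta$, so it does not affect the decisions of BPP in theorem 1(a).

**Theorem 2.** Assume (2), $0<\nu_0\le\nu\le\nu_1<1$, and that the condition number of $M$ is at most $n^{1/50}$. There are a constant $C$ and a rule for answering solves within (19) with the following property. Every method using at most $\log_{3/2}\ln n-C$ solves outputs the optimal active set with probability tending to zero.

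*Proof.* Since $\lambda$ lies between the extreme eigenvalues of $M$, we have $\|N\|\le1-n^{-1/50}$. With $\zeta=\lambda x-w+r$, system (18) is equivalent to

$$\zeta=N(D\zeta+h),\qquad D=\operatorname{diag}\Big(\frac{\lambda a_i'-a_i}{\lambda a_i'+a_i}\Big),$$

where $h$ is known and $\lambda x+w=D\zeta+h+r$. We answer with the first $\lceil n^{1/25}\rceil$ terms of $\zeta=\sum_j(ND)^jNh$. This satisfies (19) and constitutes one round.

Suppose that the method makes $T\le L-C$ solves and outputs the sign vector $s$. Add an empty round $T+1$ with $D_{T+1}=\operatorname{diag}(s)$. Then make $\lceil Cn^{1/50}\ln n\rceil$ modulus steps from $b$, obtaining $y$ with $\|y-z^*\|\le\varepsilon$, and multiply $|y|$ by $N$. There are fewer than $d$ moves and rounds, so lemmas 3 and 4 apply.

For every vector $v$, lemma 3(b),(c) gives

$$\|P|v|\|\le\|(I-P)v\|+C\varepsilon\|v\|,$$

because the absolute value of a centred Gaussian variable is uncorrelated with every jointly Gaussian variable. By (5) and induction, the modulus iterates have norms between $2c_0-o(1)$ and $1+o(1)$, and their distance from $G$ grows by at most $C\varepsilon$ per step. Hence $\|y-\hat y\|$ and $\|P|y|\|$ are at most $n^{-1/4}$.

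Put $\tau_t=\|Q_ty\|$, so that $\tau_{-1}\ge c_0$. Since $y=N|y|+b+O(\varepsilon)$, relations (4) and (6) and lemma 4(b) give

$$\tau_t\ge\nu\operatorname{dist}(|\hat y|,\mathcal L_t)-Cn^{-1/4}\ge c\tau_{t-1}^{3/2},$$

as long as $\tau_{t-1}\ge n^{-1/100}$. If the constant in the theorem is large enough, then $\tau_T\ge n^{-1/100}$. Lemma 4(b) now yields

$$\operatorname{dist}(|\hat y|,\mathcal L_{T+1})\ge cn^{-3/200}.$$

If $s$ were correct, then $|z^*|=sz^*$, and so $\||\hat y|-s\hat y\|\le Cn^{-1/4}$. This is impossible, because $s\hat y\in\mathcal L_{T+1}$. □

Some restriction on $\nu$ in theorem 1(a) is necessary.

**Theorem 3.** There is an absolute constant $\nu_*<1$ with the following property. Under (2) with $\nu_*\le\nu\le\nu_1<1$, BPP started from $F=\emptyset$ whp takes at least $\frac12\sqrt{\ln n}$ iterations.

*Proof.* Let $\rho_{jk}=\mathbb EZ_jZ_k$. Suppose that $t$ is regular and that $|\rho_{jk}|\le a$ for distinct $j,k\le t$, where $a\le\frac12$ is a small absolute constant. By (10), (11) and lemma 3(c), $|\rho_{t+1,0}|\le\sqrt{1-\nu^2}+o(1)$ and

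$$\rho_{t+1,j}=1-\nu^2+\nu^2\,\mathbb E[Z_{t+1}f_j]+o(1),\qquad f_j=Z_j\operatorname{sgn}Z_{j-1}\operatorname{sgn}Z_t\quad(1\le j\le t).$$

In the expectation, $f_j$ can be replaced by its orthogonal projection onto the span of the at most three variables occurring in it. If these are independent, the projection is zero for $j<t$ and $(2/\pi)Z_{t-1}$ for $j=t$. By continuity, for small $a$ its coefficients have absolute sum at most $3/4$.

Thus $\omega=\max_{j\le t}|\rho_{t+1,j}|$ satisfies

$$\omega\le\sqrt{1-\nu^2}+\tfrac34\omega+o(1).$$

If $4\sqrt{1-\nu_*^2}<a$, it follows that $\omega\le a$.

The second part of lemma 4(b) now improves (9) to $\sigma_{t+1}\ge c\sigma_t^{1/2}$. By induction, $\sigma_t\ge c$ and $\eta_t\le\varepsilon(\ln n)^{Ct}$. Hence every $t<\sqrt{\ln n}$ is regular, and $d_{t+1}\ge c$ throughout this range. □

## 7. Test problems

By conditioning, the theorems apply to any random data whose law is invariant under $(M,q)\mapsto(RMR^T,Rq)$ for orthogonal $R$, provided that their hypotheses hold whp. We evaluate $\nu$ for three families.

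*Gaussian least squares.* Let $M=A^TA/m$, where $A$ is an $m\times n$ standard Gaussian matrix and $n\le m\le Cn$. Let $q$ be an independent standard Gaussian vector, or let $q=-A^Tv/m$ for a fixed $v\ne0$. Put $\rho=n/m$. By the Marchenko–Pastur law, $g(\lambda)=n^{-1}\operatorname{tr}(\lambda I+M)^{-1}$ satisfies, in the limit,

$$\lambda=\frac1g-\frac1{1+\rho g}.$$

The condition $\operatorname{tr}N=0$ means $\lambda g=\frac12$. It gives $\lambda=1-\rho/2$ and

$$\nu^2=-4\lambda^2g'(\lambda)-1=\frac{\rho}{4-\rho}\le\frac13 .$$

Theorem 1(a) therefore applies. This includes $m=n$, where the condition number is of order $n^2$. If $m/n$ stays above a constant larger than one, theorem 2 applies as well, and BPP is optimal up to an additive constant in that class of methods.

*Arbitrary spectra with condition number $\kappa$.* If the eigenvalues of $N$ lie in $[-a,a']$, then $\operatorname{tr}N=0$ implies $\nu^2\le aa'$. Consequently $\nu\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\nu^2\le3/7$ whenever $\kappa\le22$.

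*Geometrically spaced eigenvalues.* For a fixed condition number $\kappa>1$, we have $\nu^2\to1-\tanh(y)/y$ with $y=\frac14\ln\kappa$. Theorem 1(a) covers $\kappa\le600$, and theorem 1(b) covers every fixed $\kappa>1$. Theorem 3 applies when $\kappa$ is large enough. This agrees qualitatively with the failures of the unsafeguarded method reported in [7] for very ill-conditioned problems.

The constant $3/7$ comes from an estimate in (14) and is not claimed to be sharp. The exact range of $\nu$ in which the cold start is fast remains open. So do the corresponding questions for two-sided bounds and for sparse matrices such as those tested in [6].
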